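# A SHORT PROOF OF THE PAC SAMPLE COMPLEXITY BOUND FOR CVAR-CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constraint on Conditional Value-at-Risk (CVaR) lets a reinforcement learning (RL) agent pursue low average cost while limiting its exposure to rare losses. Anonymous (2026) proved that the three-phase algorithm CVaR-PDS solves this problem in tabular MDPs with $\widetilde{\mathcal O}\big(\frac{S^2AH^4\tau}{\alpha^2\varepsilon^3}+\frac{SAH^5\tau}{\alpha^2\varepsilon^4}+\frac{H^7\tau}{\zeta^2\alpha^2\varepsilon^3}\big)$ episodes. We give a short, self-contained proof of this theorem for the same algorithm, bonuses, step sizes, and assumption. Subtracting the reward-free uncertainty function from $H$ turns it into the optimistic evaluation of a constant cost, so one lemma governs both learning phases. Three substitutions into one saddle-point inequality then yield near-optimality and near-feasibility. The proof needs no strong duality, pseudo-counts, or separate stopping-time analysis, and it gives an explicit episode budget.

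## 1 INTRODUCTION

In applications such as robot control and portfolio management, a policy that is good on average may still be unacceptable because of its worst outcomes. These outcomes are commonly measured by CVaR at a level $\alpha\in(0,1]$. For a bounded cost $X\ge0$, the formula of Rockafellar & Uryasev (2002) reads

$$\mathrm{CVaR}_\alpha(X)=\min_{\nu\in\mathbb R}\Big\{\nu+\tfrac1\alpha\,\mathbb E[(X-\nu)^+]\Big\},\tag{1}$$

and the minimum is attained at $\mathrm{VaR}_\alpha(X):=\min\{t\ge0:\Pr(X\le t)\ge1-\alpha\}$.

Fixing $\nu$ in Eq. (1) makes a CVaR constraint linear. The algorithm CVaR-PDS of Anonymous (2026) exploits this in three phases. It runs a primal-dual learner for each $\nu$ in a grid, learns a model by reward-free exploration (RFE), and uses that model to choose among the learned policies. The main theorem of that paper, its Theorem 6.1, is a PAC guarantee for CVaR-PDS. The proof passes through more than thirty supporting statements and analyzes the two learning phases separately.

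We prove the same theorem from eight short statements. Beyond elementary probability, we use only Eq. (1) and Hoeffding's inequality. The lower bound of Anonymous (2026) is a separate result, which we do not revisit. Complete proofs appear in the Appendix.

The simplifications are the following.

1. **One recursion serves both phases.** If $J$ is the RFE uncertainty function, then $H-J$ satisfies the Phase I recursion with constant terminal cost $H$. The lemma that bounds the Phase I estimation error therefore also shows that Phase II stops, within the same budget.
2. **No duality theory is needed.** Our saddle-point inequality holds against every policy, including the learner's own output. Using that output as the comparator bounds its constraint violation, so optimal multipliers and subproblem optimizers never appear.
3. **Concentration is argued once.** One confidence radius covers all three model components. One fixed-time bound on the total bonus replaces the time-uniform comparison of counts with pseudo-counts.
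4. **Everything takes place in the original MDP.** We treat the rounded cumulative cost as a statistic of the original trajectory. A finite conditional probability then replaces disintegration, latent-cost reconstruction, and two couplings.

## 2 RELATED WORK

**CVaR-Constrained RL.** The algorithm, the theorem, and the final selection argument are due to Anonymous (2026), whose proof is the only earlier one we know. State augmentation for CVaR appears in Bäuerle & Ott (2011), and cost discretization in Bastani et al. (2022) and Wang et al. (2023). Ren et al. (2026) give related reformulations for spectral risk constraints. Our Markovian reduction is the classical argument of Derman & Strauch (1966).

**Primal-Dual Learning.** Phase I is modeled on Efroni et al. (2020). The value-difference identity we use is that of Cai et al. (2020) and Shani et al. (2020). Bounding multipliers through a Slater point is classical (Nedić & Ozdaglar, 2009), and Slivkins et al. (2022) derive violation bounds from approximate saddle points under Slater's condition. Our three substitutions are an elementary argument of this kind.

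**Reward-Free Exploration.** Phase II is a version of RF-UCRL (Kaufmann et al., 2021), which builds on Fiechter (1994). We reuse the induction of Kaufmann et al. showing that $J$ dominates evaluation errors. Our identity for $H-J$ is close in spirit to exploration by optimism with zero reward (Zhang et al., 2020; Liu et al., 2021). Miryoosefi & Jin (2021) reduce constrained RL to RFE, and Ni et al. (2024) study RFE for a CVaR objective.

## 3 PROBLEM FORMULATION

The MDP $\mathcal M$ has $S$ states, $A$ actions, horizon $H$, and a fixed initial state $s_1$. Playing $a$ in $s$ produces three independent observations with unknown laws: a performance cost in $[0,1]$ with mean $z(s,a)$, a risk cost $c\sim C(\cdot\mid s,a)$ in $[0,1]$, and a next state drawn from $P(\cdot\mid s,a)$.

Policies may be randomized and history-dependent. They include mixtures, which draw one component at the start of an episode. Let $f(\pi):=\mathbb E_\pi\sum_{h=1}^Hz(s_h,a_h)$ and $C^\pi:=\sum_{h=1}^Hc_h$. For a threshold $\tau\le H$, let $\pi^*$ minimize $f(\pi)$ subject to $\mathrm{CVaR}_\alpha(C^\pi)\le\tau$, a problem assumed to be feasible.

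**Definition 3.1.** A policy $\pi$ is *$\varepsilon$-optimal and $\varepsilon$-feasible* if

$$f(\pi)\le f(\pi^*)+\varepsilon\qquad\text{and}\qquad\mathrm{CVaR}_\alpha(C^\pi)\le\tau+\varepsilon.$$

Throughout, fix $\delta\in(0,1)$ and $0<\varepsilon<\tau$, and set

$$\xi:=\frac{\varepsilon}{2H},\quad m:=\lfloor1/\xi\rfloor+1\ge3,\quad d:=S+m,\quad\mathcal G:=\{0,\xi,\dots,\lfloor\tau/\xi\rfloor\xi\},\quad N:=|\mathcal G|.$$

## 4 STATE AUGMENTATION AND ROUNDING

The rounded risk cost $\xi\lfloor c/\xi\rfloor$ takes at most $m$ values. Denote its law by $C_\xi(\cdot\mid s,a)$. Along any trajectory of $\mathcal M$, define

$$y_h:=\sum_{t<h}\xi\lfloor c_t/\xi\rfloor,\qquad x_h:=(s_h,y_h),\qquad Y^\pi:=y_{H+1}.$$

At step $h$ we consider only the finitely many augmented states with $y\in\{0,\xi,\dots,(h-1)(m-1)\xi\}$. Under every policy, the law of $x_{h+1}$ given the past and $a_h$ is a fixed function of $(x_h,a_h)$. We call a policy *Markov* if it has the form $\pi_h(a\mid x_h)$. Put

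$$g_\nu(\pi):=\nu+\tfrac1\alpha\,\mathbb E[(Y^\pi-\nu)^+]-\tau.$$

The *discretized problem* minimizes $f(\pi)$ subject to $\mathrm{CVaR}_\alpha(Y^\pi)\le\tau$, over policies that see risk costs only after rounding. Running such a policy in $\mathcal M$ is the operation called "adapted" by Anonymous (2026).

**Proposition 4.1.** *(i) The discretized problem has a Markov optimizer. Every optimizer $\pi_{\rm d}$, with $\nu^*:=\mathrm{VaR}_\alpha(Y^{\pi_{\rm d}})$, satisfies*

$$f(\pi_{\rm d})\le f(\pi^*),\qquad\nu^*\in\mathcal G,\qquad g_{\nu^*}(\pi_{\rm d})\le0.$$

*(ii) For every $\pi$ and $\nu$, we have $\mathrm{CVaR}_\alpha(C^\pi)-\tau\le g_\nu(\pi)+\varepsilon/2$.*

Fix an optimizer $\pi_{\rm d}$ and its $\nu^*$. The following is Assumption 5.2 of Anonymous (2026), where the margin is written $\zeta_\xi$.

**Assumption 4.2** (Slater's Condition)**.** For a known $\zeta>0$, some policy $\pi'$ has $g_{\nu^*}(\pi')\le-\zeta$.

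Since $g_{\nu^*}\ge-\tau$, this forces $\zeta\le H$.

## 5 THE ALGORITHM CVAR-PDS

This section restates Algorithms 1 and 2 of Anonymous (2026) in a common notation.

### 5.1 Tasks, Optimistic Evaluation, and Bonuses

A *task* is a pair $(\kappa,u)$, where $\kappa\in\{0,1\}$ and $u$ is a terminal cost with values in $[0,(1-\kappa)H]$. Its value and its backup operator are

$$v(\pi):=\kappa f(\pi)+\mathbb E_\pi u(x_{H+1}),\qquad(T_\kappa V)(s,y,a):=\kappa z(s,a)+\mathbb E\,V(s',y+c),$$

where $s'\sim P(\cdot\mid s,a)$ and $c\sim C_\xi(\cdot\mid s,a)$ are independent. The *performance task* is $(1,0)$, and the *$\nu$-risk task* is $(0,(y-\nu)^+)$.

The operator $\widehat T_\kappa$ uses the empirical versions of $z$, $P$, and $C_\xi$ from all earlier episodes of the current phase, with arbitrary valid values at unvisited pairs. The *optimistic evaluation* of a Markov policy $\pi$ with bonus $b$ is

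$$V_{H+1}=u,\qquad Q_h=\big(\widehat T_\kappa V_{h+1}-b\big)^+,\qquad V_h(x)=\langle\pi_h(\cdot\mid x),Q_h(x,\cdot)\rangle.\tag{2}$$

Let $K$ be the episode budget per grid point, and let $n$ count the visits to $(s,a)$ in earlier episodes of the phase. Write $\sigma_n(t):=\sqrt{2t/n}$ and

$$\iota:=\log\tfrac{8SANKH}{\delta},\qquad\iota_n:=\log\tfrac{16SA(n+1)^2}{\delta},\qquad\beta_n:=\log\tfrac{24SAH}{\delta}+S\log(8e(n+1)).$$

For $n\ge1$, the bonuses at $(s,a)$ are

$$\begin{aligned}
b_Q&=H\sigma_n(S\log2+S\iota)+H\sigma_n(m\log2+\iota),\\
b_W&=b_Q+\sigma_n(\log2+\iota),\\
b_{\rm RFE}&=H\sigma_n(\beta_n)+H\sigma_n(m\log2+\iota_n)+\sigma_n(\iota_n)+\tfrac{2H\beta_n}{3n}.
\end{aligned}\tag{3}$$

For $n=0$, they are $4H$, $4H+1$, and $4H+1$, respectively.

### 5.2 Phase I: Primal-Dual Learning

Set $\Lambda:=2H/\zeta\ge2$, $M_L:=H(1+\Lambda/\alpha)$, and $M_g:=H(1+1/\alpha)$. The step sizes are $\eta:=\sqrt{2\log A}/(M_L\sqrt K)$ and $\eta_\lambda:=\Lambda/(M_g\sqrt K)$.

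For each $\nu\in\mathcal G$, start from the uniform policy $\pi^1$ and any $\lambda^1\in[0,\Lambda]$. In episode $k=1,\dots,K$, evaluate $\pi^k$ twice by Eq. (2). The performance task with bonus $b_W$ gives $(W^k,U^k)$, and the $\nu$-risk task with bonus $b_Q$ gives $(Q^k,V^k)$. Put

$$\ell_h^k:=W_h^k+\tfrac{\lambda^k}{\alpha}Q_h^k,\qquad\widehat f^k:=U_1^k(x_1),\qquad\widehat g^k:=\nu+\tfrac1\alpha V_1^k(x_1)-\tau.$$

Play $\pi^k$ and update

$$\pi_h^{k+1}(a\mid x)\propto\pi_h^k(a\mid x)\,e^{-\eta\ell_h^k(x,a)},\qquad\lambda^{k+1}=\mathrm{Proj}_{[0,\Lambda]}(\lambda^k+\eta_\lambda\widehat g^k).$$

The candidate $\bar\pi_\nu$ is the uniform mixture of $\pi^1,\dots,\pi^K$.

### 5.3 Phase II: Reward-Free Exploration

This phase starts with no data. Before episode $k$, compute

$$J_{H+1}^k=0,\qquad J_h^k=\min\Big\{H,\ b_{\rm RFE}+\widehat T_0\max_aJ_{h+1}^k(\cdot,a)\Big\}.\tag{4}$$

Stop if $\max_aJ_1^k(x_1,a)\le\alpha\varepsilon/8$. Otherwise play a policy $\pi^k$ that is greedy for $J^k$. For $k=1$ we have $J_h^1\equiv H$ for all $h\le H$, so the test fails and every policy is greedy. The algorithm then plays the uniform policy.

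### 5.4 Phase III: Selection

Let $\bar f$ and $\bar g_\nu$ denote $f$ and $g_\nu$ computed in the final empirical model of Phase II. Among the pairs $(\nu,\bar\pi_\nu)$ with $\bar g_\nu(\bar\pi_\nu)\le3\varepsilon/8$, choose one that minimizes $\bar f(\bar\pi_\nu)$ and return its policy.

## 6 THEORETICAL GUARANTEES

Define

$$K_1:=\frac{2^{23}SAH^3d}{\alpha^2\varepsilon^2},\qquad K_2:=\frac{2^{16}H^6}{\zeta^2\alpha^2\varepsilon^2},\qquad K_0:=K_1+K_2,\qquad w:=\frac{24SANH}{\delta}.$$

**Theorem 6.1** (Sample Complexity of CVaR-PDS)**.** *Suppose Assumption 4.2 holds, and let $K\ge2K_0\log(2wK_0)$ be an integer. With probability at least $1-\delta$, CVaR-PDS stops within $(N+1)K$ episodes and returns a policy that is $\varepsilon$-optimal and $\varepsilon$-feasible in $\mathcal M$. For the least such $K$,*

$$(N+1)K=\widetilde{\mathcal O}\left(\frac{S^2AH^4\tau}{\alpha^2\varepsilon^3}+\frac{SAH^5\tau}{\alpha^2\varepsilon^4}+\frac{H^7\tau}{\zeta^2\alpha^2\varepsilon^3}\right).$$

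This is Theorem 6.1 of Anonymous (2026) with explicit constants. The budget $K_{\rm PD}$ stated there has the same order $\widetilde{\mathcal O}(K_0)$, because its additional term $H^4/(\alpha^2\varepsilon^2)$ is at most $K_2$.

*Proof sketch.* Over $K$ episodes, the optimistic evaluations of the played policies fall short of their true values by at most $\alpha\varepsilon/32$ on average (Lemma C.1).

In Phase I, combining this with the regret bounds of the two updates gives

$$f(\bar\pi_{\nu^*})+\lambda g_{\nu^*}(\bar\pi_{\nu^*})\le f(\mu)+\bar\lambda g_{\nu^*}(\mu)+(2+\lambda)\varepsilon/32$$

for all policies $\mu$ and all $\lambda\in[0,\Lambda]$, where $\bar\lambda$ is the average multiplier. Taking $\mu=\pi_{\rm d}$ bounds the objective. Taking $\mu=\pi'$ keeps $\bar\lambda$ away from $\Lambda$. Taking $\mu=\bar\pi_{\nu^*}$ then bounds the violation.

In Phase II, $\max_aJ_1^k(x_1,a)$ is exactly the optimistic shortfall for the constant task $(0,H)$. Its average is below the stopping threshold, so the phase ends within $K$ episodes. The final model is accurate enough for Phase III to keep a good candidate. □

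The same lemmas cover a variant that skips Phase I, in the spirit of Miryoosefi & Jin (2021). Its cost is the Phase II rate already found by Anonymous (2026).

**Corollary 6.2** (Planning in the Learned Model)**.** *Run Phase II alone, and apply the rule of Phase III to all pairs $(\nu,\pi)$ with $\nu\in\mathcal G$ and $\pi$ Markov. Even without Assumption 4.2, with probability at least $1-\delta$ this returns an $\varepsilon$-optimal and $\varepsilon$-feasible policy after $\widetilde{\mathcal O}\big(\frac{S^2AH^3}{\alpha^2\varepsilon^2}+\frac{SAH^4}{\alpha^2\varepsilon^3}\big)$ episodes.*

## 7 CONCLUSION AND FUTURE WORK

The PAC guarantee of CVaR-PDS follows from one bound on optimistic evaluation, used in both learning phases, and one saddle-point inequality. By Corollary 6.2, the Slater term and the factor $N$ are costs of Phase I and are not inherent in the problem. We leave open whether an equally short argument can remove the dependence on the number $m$ of rounded cost values.

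# Appendix

## NOTATION AND CONVENTIONS

**The logarithm.** Let $L:=\log(wK)\ge\log24>3$. Since $\log t\le t$, the hypothesis on $K$ gives

$$L\le\log(2wK_0)+\frac{K}{2K_0}\le\frac K{K_0}.\tag{5}$$

Hence $K\ge K_1L$ and $K\ge K_2L$. Because $\varepsilon\le H$, the first bound also gives $K\ge SAHL$.

**Capped bonuses.** Call $V$ *admissible* for a task if its values lie in $[0,H-\kappa]$. By backward induction, the true, empirical, and optimistic state values at step $h+1$ lie in $[0,H-\kappa h]$, so they are admissible for $h\ge1$. Both backups of an admissible function lie in $[0,H]$. Replacing $b$ by $\min\{b,H\}$ therefore changes neither Eq. (2) nor Eq. (4). We make this replacement from now on.

**Blocks.** For the analysis, let Phase II continue after its stopping test succeeds. A *block* is either the $K$ episodes of Phase I devoted to $\nu^*$ or the first $K$ episodes of Phase II. Throughout Phase I and in both blocks, every count satisfies $n+1\le NKH$, and so $\iota_n\le2\iota$. A superscript $k$ refers to the $k$-th episode of a block.

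**Expectations.** The symbol $\mathbb E_\mu$ averages over a fresh trajectory of $\mu$, with all training data held fixed.

## A MARKOVIAN REDUCTION AND ROUNDING (PROOF OF PROPOSITION 4.1)

On every trajectory, $Y^\pi\le C^\pi\le Y^\pi+\varepsilon/2$. Using the threshold $\nu+\varepsilon/2$ in Eq. (1) for $C^\pi$ proves (ii).

For (i), take any policy $\pi$ in $\mathcal M$ and set $\pi_h^\circ(a\mid x):=\Pr_\pi(a_h=a\mid x_h=x)$, with an arbitrary choice if $x$ has probability zero. If $x_h$ has the same law under $\pi$ and $\pi^\circ$, then so does $(x_h,a_h)$, and hence so does $x_{h+1}$. By induction, $\pi$ and $\pi^\circ$ have the same $f$ and the same law of $Y$.

It therefore suffices to optimize over Markov policies. These form a compact set on which $f$ and $\mathrm{CVaR}_\alpha(Y^\pi)$ are continuous. The policy $(\pi^*)^\circ$ is feasible because $Y^{\pi^*}\le C^{\pi^*}$. So a Markov optimizer exists, and the optimal value is at most $f(\pi^*)$.

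Finally, $\nu^*$ is a nonnegative multiple of $\xi$. It attains the minimum in Eq. (1) for $Y^{\pi_{\rm d}}$, which gives $g_{\nu^*}(\pi_{\rm d})\le0$ and therefore $\nu^*\le\tau$. □

## B CONCENTRATION EVENTS

The first lemma uses a union bound over subsets, as in Weissman et al. (2003).

**Lemma B.1** (One-Step Accuracy)**.** *Fix Phase I or Phase II. With probability at least $1-\delta/8$, the bound $|\widehat T_\kappa V-T_\kappa V|\le b$ holds pointwise in every episode, for every task, every admissible $V$, and every bonus $b$ of that phase.*

*Proof.* Draw in advance an i.i.d. sequence of observations for each $(s,a)$, to be revealed at its successive visits. Consider the following statistics of an observation: the performance cost, the indicator of each set of next states, and the indicator of each set of rounded risk costs. There are $1+2^S+2^m\le2^d$ of them.

Hoeffding's (1963) inequality says that an average of $n$ i.i.d. $[0,1]$-valued variables misses its mean by more than $r$ with probability at most $2e^{-2nr^2}$. Take $r_n:=\frac12\sigma_n(d\log2+\iota_n)$. Then, for all pairs, statistics, and $n\ge1$, the average of the first $n$ values is within $r_n$ of its mean, except with probability at most

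$$SA\sum_{n\ge1}2^d\cdot2\cdot2^{-d}e^{-\iota_n}=\frac\delta8\sum_{n\ge1}\frac1{(n+1)^2}\le\frac\delta8.$$

Outside this exceptional event, the empirical versions of $P$ and $C_\xi$ are each within $r_n$ of the truth in total variation. Replacing them one at a time gives

$$|\widehat T_\kappa V-T_\kappa V|\le\kappa r_n+2(H-\kappa)r_n\le H\sigma_n(d\log2+\iota_n).$$

The first two terms of each bonus in Eq. (3) add up to at least this much. Indeed, $\sigma_n$ is subadditive, $(S+1)\iota\ge\iota_n$ in Phase I, and $\beta_n\ge S\log2$ in Phase II. The error is also at most $H$, which covers the cap and the case $n=0$. □

The second lemma combines the usual pigeonhole bound (Jaksch et al., 2010) with a standard exponential moment bound (see Dann et al., 2017).

**Lemma B.2** (Average Bonus)**.** *Fix a block, and let $b$ be $b_W$ in Phase I and $b_{\rm RFE}$ in Phase II. With probability at least $1-\delta/24$,*

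$$\frac2K\sum_{k=1}^K\mathbb E_{\pi^k}\sum_{h=1}^Hb^k(s_h,a_h)\le\frac{\alpha\varepsilon}{32}.$$

*Proof.* Within a block, $\log2+\iota\le L$, $\iota_n\le2L$, $\beta_n\le(S+1)L$, and $\log2\le L/4$. Since $m\ge3$, every argument of $\sigma_n$ in Eq. (3) is at most $dL$. Applying $\min\{1,t\}\le\sqrt t$ to the last term of $b_{\rm RFE}$ shows that each capped bonus is at most $4H\sigma_n(dL)$ for $n\ge1$. Thus, for every count,

$$b\le\frac B{\sqrt{\max\{n,1\}}},\qquad B:=6H\sqrt{dL}.$$

Let $X_k\in[0,H^2]$ be the sum of $b^k$ along the trajectory played in episode $k$. At the $j$-th visit to a pair within the block, its count is at least $j-H$. A pair visited $t$ times therefore contributes at most $B(H+2\sqrt t)$ to $\sum_kX_k$. By Cauchy–Schwarz and $K\ge SAH$,

$$\sum_kX_k\le B\big(SAH+2\sqrt{SAHK}\big)\le3B\sqrt{SAHK}.$$

The conditional mean of $X_k$ given the past is $p_k:=\mathbb E_{\pi^k}\sum_hb^k(s_h,a_h)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-X_k/H^2}$ is at most $e^{-p_k/(2H^2)}$. Hence $\mathbb E\exp\big(\sum_k(p_k/2-X_k)/H^2\big)\le1$. By Markov's inequality, except with probability $e^{-L}\le\delta/24$,

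$$\sum_kp_k\le2\sum_kX_k+2H^2L\le7B\sqrt{SAHK},$$

where the last step uses $K\ge HL$. Finally, $K\ge K_1L$ gives $\frac2K\sum_kp_k\le84\sqrt{SAH^3dL/K}\le\alpha\varepsilon/32$. □

Let $\mathcal E$ be the event that both lemmas hold in both phases. Then $\Pr(\mathcal E)\ge1-\delta$. Since $b_Q\le b_W$, the conclusion of Lemma B.2 also holds for $b_Q$.

## C PAC ANALYSIS OF THE THREE PHASES

We work on $\mathcal E$ throughout this section. All remaining arguments are deterministic.

**Lemma C.1** (Optimistic Evaluation)**.** *Fix a block, a bonus of its phase, and a task with value $v$. Let $(Q^k,V^k)$ be the optimistic evaluation of the played policy $\pi^k$. Then, for every $k$ and every policy $\mu$,*

$$V_1^k(x_1)-v(\mu)\le\mathbb E_\mu\sum_{h=1}^H\big[V_h^k(x_h)-Q_h^k(x_h,a_h)\big].\tag{6}$$

*Moreover,*

$$\frac1K\sum_{k=1}^K\big[v(\pi^k)-V_1^k(x_1)\big]\le\frac{\alpha\varepsilon}{32}.\tag{7}$$

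*Proof.* Let $e_h^k:=T_\kappa V_{h+1}^k-Q_h^k$. Lemma B.1 and $T_\kappa V_{h+1}^k\ge0$ give $0\le e_h^k\le2b^k$. Telescoping along a trajectory of $\mu$,

$$\begin{aligned}
v(\mu)-V_1^k(x_1)&=\mathbb E_\mu\sum_h\big[\kappa z(s_h,a_h)+V_{h+1}^k(x_{h+1})-V_h^k(x_h)\big]\\
&=\mathbb E_\mu\sum_h\big[e_h^k(x_h,a_h)+Q_h^k(x_h,a_h)-V_h^k(x_h)\big].
\end{aligned}$$

Using $e_h^k\ge0$ proves Eq. (6). When $\mu=\pi^k$, the last two terms cancel in expectation. Then $e_h^k\le2b^k$ and Lemma B.2 prove Eq. (7). □

### C.1 Phase I: One Inequality and Three Substitutions

**Lemma C.2** (A Good Candidate)**.** *We have $f(\bar\pi_{\nu^*})\le f(\pi^*)+\varepsilon/16$ and $g_{\nu^*}(\bar\pi_{\nu^*})\le\varepsilon/4$.*

*Proof.* Write $g:=g_{\nu^*}$, $\bar\pi:=\bar\pi_{\nu^*}$, and $\bar\lambda:=\frac1K\sum_k\lambda^k$. Fix any policy $\mu$ and any $\lambda\in[0,\Lambda]$. Add Eq. (6) for the performance task to $\lambda^k/\alpha$ times Eq. (6) for the risk task, and sum over $k$:

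$$\sum_k\big[\widehat f^k+\lambda^k\widehat g^k-f(\mu)-\lambda^kg(\mu)\big]\le\mathbb E_\mu\sum_h\sum_k\big[\langle\pi_h^k(\cdot\mid x_h),\ell_h^k(x_h,\cdot)\rangle-\ell_h^k(x_h,a_h)\big].$$

Since $\ell_h^k\in[0,M_L]$, Lemma E.1(a) bounds the innermost sum by $M_L\sqrt{2K\log A}$ for every value of $(x_h,a_h)$. Since $|\widehat g^k|\le M_g$, Lemma E.1(b) gives $\sum_k(\lambda-\lambda^k)\widehat g^k\le\Lambda M_g\sqrt K$. Adding the two bounds,

$$\frac1K\sum_k(\widehat f^k+\lambda\widehat g^k)-f(\mu)-\bar\lambda g(\mu)\le\frac{HM_L\sqrt{2\log A}+\Lambda M_g}{\sqrt K}\le\frac{4H^2\Lambda}{\alpha}\sqrt{\frac LK}\le\frac\varepsilon{32}.$$

The middle step uses $M_L\le3H\Lambda/(2\alpha)$, $M_g\le2H/\alpha$, and $L\ge\max\{3,\log A\}$. The last uses $K\ge K_2L$.

The values of a mixture are the averages of those of its components. So Eq. (7) gives $f(\bar\pi)\le\frac1K\sum_k\widehat f^k+\varepsilon/32$ and $g(\bar\pi)\le\frac1K\sum_k\widehat g^k+\varepsilon/32$. Therefore

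$$f(\bar\pi)+\lambda g(\bar\pi)\le f(\mu)+\bar\lambda g(\mu)+(2+\lambda)\frac\varepsilon{32}.\tag{8}$$

The event $\mathcal E$ does not depend on $\mu$, so we may choose $\mu$ after seeing the data. We make three choices of $(\mu,\lambda)$.

1. The pair $(\pi_{\rm d},0)$ and Proposition 4.1(i) give $f(\bar\pi)\le f(\pi^*)+\varepsilon/16$.
2. The pair $(\pi',0)$ and $0\le f\le H$ give $\bar\lambda\zeta\le H+\varepsilon/16\le3H/2$. Thus $\Lambda-\bar\lambda\ge\Lambda/4$.
3. The pair $(\bar\pi,\Lambda)$ gives $(\Lambda-\bar\lambda)g(\bar\pi)\le(2+\Lambda)\varepsilon/32\le\Lambda\varepsilon/16$. Thus $g(\bar\pi)\le\varepsilon/4$. □

### C.2 Phase II: Exploration as Evaluation of a Constant

**Lemma C.3** (Stopping and Accuracy)**.** *Phase II stops after fewer than $K$ episodes. For every $\nu\in\mathcal G$ and every Markov policy or mixture of Markov policies $\pi$,*

$$|\bar f(\pi)-f(\pi)|\le\varepsilon/8,\qquad|\bar g_\nu(\pi)-g_\nu(\pi)|\le\varepsilon/8.$$

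*Proof. Stopping.* Put $Q_h^k:=H-J_h^k$ and $V_h^k:=H-\max_aJ_h^k(\cdot,a)$. Because $\pi^k$ is greedy for $J^k$, Eq. (4) becomes

$$V_{H+1}^k=H,\qquad Q_h^k=\big(\widehat T_0V_{h+1}^k-b_{\rm RFE}\big)^+,\qquad V_h^k(x)=\langle\pi_h^k(\cdot\mid x),Q_h^k(x,\cdot)\rangle.$$

This is Eq. (2) for the task $(0,H)$, in which every policy has value $H$. Eq. (7) now reads

$$\frac1K\sum_{k=1}^K\max_aJ_1^k(x_1,a)\le\frac{\alpha\varepsilon}{32}.$$

Hence the stopping test succeeds at some $k\le K$.

*Accuracy.* Let $J$, $b_{\rm RFE}$, and $\widehat T_\kappa$ refer to the moment of stopping. Fix a task and a Markov policy $\pi$, with true state values $V_h^\pi$. Let $D_h$ be the absolute difference between its exact action values in the empirical and true models, with $D_{H+1}=0$. Subtracting the two Bellman equations gives

$$D_h\le|\widehat T_\kappa V_{h+1}^\pi-T_\kappa V_{h+1}^\pi|+\widehat T_0\max_aD_{h+1}(\cdot,a).$$

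The first term is at most $b_{\rm RFE}$ by Lemma B.1, and also $D_h\le H$. Comparing with Eq. (4), backward induction yields $D_h\le J_h$. So the value of $\pi$ is estimated to within $\alpha\varepsilon/8$. Apply this to the performance and risk tasks, and average over components for a mixture. □

### C.3 Phase III: Selection

**Lemma C.4** (Selection)**.** *Apply the rule of Phase III to a family of pairs $(\nu,\pi)$ of the kind covered by Lemma C.3. Suppose one pair $(\nu_0,\pi_0)$ has $f(\pi_0)\le f(\pi^*)+\varepsilon/16$ and $g_{\nu_0}(\pi_0)\le\varepsilon/4$. Then the returned policy is $\varepsilon$-optimal and $\varepsilon$-feasible.*

*Proof.* By Lemma C.3, $\bar g_{\nu_0}(\pi_0)\le3\varepsilon/8$, so this pair passes the filter. The selected pair $(\nu,\pi)$ therefore satisfies

$$f(\pi)\le\bar f(\pi)+\tfrac\varepsilon8\le\bar f(\pi_0)+\tfrac\varepsilon8\le f(\pi_0)+\tfrac\varepsilon4\le f(\pi^*)+\varepsilon.$$

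It also satisfies $g_\nu(\pi)\le\bar g_\nu(\pi)+\varepsilon/8\le\varepsilon/2$. Proposition 4.1(ii) gives $\mathrm{CVaR}_\alpha(C^\pi)\le\tau+\varepsilon$. □

## D TOTAL SAMPLE COMPLEXITY (PROOFS OF THEOREM 6.1 AND COROLLARY 6.2)

*Proof of Theorem 6.1.* On $\mathcal E$, Lemmas C.2 and C.4 show that the output is $\varepsilon$-optimal and $\varepsilon$-feasible. Phase I uses $NK$ episodes, and Phase II uses fewer than $K$ by Lemma C.3.

Since $\varepsilon<\tau\le H$, we have $N+1\le4H\tau/\varepsilon$ and $d\le S+3H/\varepsilon$. For $K=\lceil2K_0\log(2wK_0)\rceil$, this gives

$$(N+1)K=\widetilde{\mathcal O}\left(\frac{H\tau}{\varepsilon}\cdot\frac{SAH^3(S+H/\varepsilon)+H^6/\zeta^2}{\alpha^2\varepsilon^2}\right),$$

which expands to the stated bound. □

*Proof of Corollary 6.2.* Phase II does not depend on $K$ or $\zeta$, and its analysis uses only $K\ge K_1L$. By the calculation in Eq. (5), Lemma C.3 holds with probability at least $1-\delta$ for $K=\lceil2K_1\log(2wK_1)\rceil$. This is the stated episode bound.

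A Markov optimizer from Proposition 4.1(i), together with its VaR, supplies the pair required by Lemma C.4. The minimum in the selection rule is attained by compactness. □

## E TECHNICAL LEMMA

For completeness, we prove the standard regret bounds for exponential weights (Freund & Schapire, 1997) and projected gradient ascent (Zinkevich, 2003). Both hold for arbitrary sequences.

**Lemma E.1** (Online Regret Bounds)**.** *Let $\eta$ and $\eta_\lambda$ be as in Section 5.2.*

*(a) Let $\ell^k\in[0,M_L]^A$, let $p^1$ be uniform, and let $p^{k+1}(a)\propto p^k(a)e^{-\eta\ell^k(a)}$. Then $\sum_{k=1}^K[\langle p^k,\ell^k\rangle-\ell^k(a)]\le M_L\sqrt{2K\log A}$ for every action $a$.*

*(b) Let $|\widehat g^k|\le M_g$, $\lambda^1\in[0,\Lambda]$, and $\lambda^{k+1}=\mathrm{Proj}_{[0,\Lambda]}(\lambda^k+\eta_\lambda\widehat g^k)$. Then $\sum_{k=1}^K(\lambda-\lambda^k)\widehat g^k\le\Lambda M_g\sqrt K$ for every $\lambda\in[0,\Lambda]$.*

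*Proof.* (a) The case $A=1$ is trivial. Otherwise, the inequalities $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and $\log(1+t)\le t$ give

$$\log\frac{p^{k+1}(a)}{p^k(a)}=-\eta\ell^k(a)-\log\langle p^k,e^{-\eta\ell^k}\rangle\ge\eta\big[\langle p^k,\ell^k\rangle-\ell^k(a)\big]-\frac{\eta^2M_L^2}2.$$

The left sides sum to at most $\log A$. The regret is therefore at most $\frac{\log A}\eta+\frac{\eta M_L^2K}2=M_L\sqrt{2K\log A}$.

(b) Projection does not increase the distance to $\lambda$, so

$$(\lambda^{k+1}-\lambda)^2\le(\lambda^k-\lambda)^2-2\eta_\lambda(\lambda-\lambda^k)\widehat g^k+\eta_\lambda^2M_g^2.$$

Summing over $k$ bounds the regret by $\frac{\Lambda^2}{2\eta_\lambda}+\frac{\eta_\lambda M_g^2K}2=\Lambda M_g\sqrt K$. □
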